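# Maximal monotonicity of bifunctions by a separation argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a monotone bifunction on a nonempty closed convex subset of a reflexive Banach space, upper hemicontinuous in its first variable and convex and lower semicontinuous in its second. Hadjisavvas and Khatibzadeh proved that the associated operator $A^F$ is maximal monotone. We give a short proof in which the required point of the graph of $A^F$ is read off from a separating hyperplane. No renorming, equilibrium existence theorem or maximality criterion for operators is used. We also treat $F+G$, where $G$ is monotone, convex in its second variable, and weakly upper semicontinuous and bounded above by linear growth in its first. An example shows that, for sums, hemicontinuity of $F$ cannot be replaced by BO-maximal monotonicity.

**Keywords:** Monotone bifunctions; Maximal monotone operators; Separation theorem; Equilibrium problem

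**AMS Subject Classification:** 47H05; 46A22; 49J40

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $X$. A *bifunction* is a function $F:C\times C\to\mathbb R$ that vanishes on the diagonal. It is *monotone* if $F(x,y)+F(y,x)\le 0$ for all $x,y\in C$. Such functions are the data of the equilibrium problems of Blum and Oettli [1]. Put

$$A^F(x)=\{x^*\in X^*:\ \forall y\in C,\ F(x,y)\ge\langle x^*,y-x\rangle\}$$

for $x\in C$, and $A^F(x)=\emptyset$ otherwise. If $F$ is monotone, adding two of the defining inequalities shows that $A^F$ is monotone. When $A^F$ is maximal monotone, $F$ is called *maximal monotone*.

The central result of Hadjisavvas and Khatibzadeh [2, Proposition 3.1] states that a monotone $F$ is maximal monotone if every $F(\cdot,y)$ is upper hemicontinuous and every $F(x,\cdot)$ is convex and lower semicontinuous (l.s.c.); see also [3, 4]. Their proof renorms $X$, solves a regularized equilibrium problem by a theorem of [1], and applies the characterization of maximality through the duality map.

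The simplest proof known to us, and the closest to ours, is that of Boţ and Grad [5]. They form $h_F(x,x^*)=\sup_{y\in C}\{\langle x^*,y\rangle-F(x,y)\}$ for $x\in C$, compare its closed convex hull and its conjugate with the duality product, and identify the sets where equality holds. They then invoke a maximality theorem for operators represented by convex functions (see [6, 7]), which carries the existence part of the argument.

We show that neither that theorem nor the preparation for it is needed. We separate the convex hull of the epigraph of $h_F$ from a fixed open convex set, and the normal of the hyperplane is itself the desired point of the graph of $A^F$. The ingredients have known sources. The function $h_F$ comes from [5]. Combining the Hahn–Banach theorem with the function $q$ defined below is an idea from the work of Simons and of Simons and Zălinescu on monotone operators [8, 9]. The final passage to the limit along a segment is Minty's device, in the form of [1, Lemma 3]. Our contribution is the direct route between them.

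Section 2 contains the whole proof. Section 3 is a supplement on the statements about sums in [2, Propositions 3.2 and 3.3]. We prove the first with upper semicontinuity understood in the weak topology. We show that the second is false as stated, and prove a corrected version.

Throughout, a function is *upper hemicontinuous* if it is upper semicontinuous (u.s.c.) on line segments. On $X\times X^*$ we set

$$q(x,x^*)=\tfrac12\|x\|^2+\tfrac12\|x^*\|^2,\qquad\text{so that}\qquad \langle x^*,x\rangle\ge -q(x,x^*).\tag{1}$$

Section 2 uses only two standard forms of the Hahn–Banach theorem (see [10]).

* If $D$ and $U$ are disjoint nonempty convex sets in a normed space and $U$ is open, there are a continuous linear functional $L$ and $\beta\in\mathbb R$ with $L\le\beta$ on $D$ and $L>\beta$ on $U$.
* A proper l.s.c. convex function $X\to\mathbb R\cup\{+\infty\}$ is the pointwise supremum of its continuous affine minorants.

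## 2 A criterion for maximal monotonicity

We begin with the separation step. For triples with $r=\langle y^*,y\rangle$ it is a familiar fact about monotone sets (see [8]). Leaving $r$ free allows us to apply it before any point of the graph of $A^F$ is known.

**Proposition 2.1.** *Let $M\subseteq X\times X^*\times\mathbb R$ be nonempty, and suppose that any two of its elements, equal or not, satisfy*

$$\langle y_1^*,y_2\rangle+\langle y_2^*,y_1\rangle\le r_1+r_2.\tag{2}$$

*Then there is $(x,x^*)\in X\times X^*$ such that*

$$\forall (y,y^*,r)\in M,\quad \langle y^*,x\rangle-r+\langle x^*,y\rangle+q(x,x^*)\le0.\tag{3}$$

*Proof.* Let $(y,y^*,r)=\sum_i\lambda_i(y_i,y_i^*,r_i)$ be a convex combination of elements of $M$. Multiplying (2) for the pair $i,j$ by $\lambda_i\lambda_j$ and summing gives $\langle y^*,y\rangle\le r$. By (1), $\operatorname{co}M$ misses the open convex set

$$U=\{(v,v^*,s):\ s<-q(v,v^*)\}.$$

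Choose $L$ and $\beta$ with $L\le\beta$ on $\operatorname{co}M$ and $L>\beta$ on $U$. As $X$ is reflexive,

$$L(v,v^*,s)=\langle x^*,v\rangle+\langle v^*,x\rangle-\alpha s$$

for some $x\in X$, $x^*\in X^*$ and $\alpha\in\mathbb R$. Lowering the last coordinate of a point of $M$ eventually brings it into $U$, and so increases $L$. Hence $\alpha>0$, and we may take $\alpha=1$. Then

$$\beta\le\inf_U L=\inf_{v,v^*}\{\langle x^*,v\rangle+\langle v^*,x\rangle+q(v,v^*)\}=-q(x,x^*).$$

Thus $L\le-q(x,x^*)$ on $M$, which is (3). □

Next consider, for $x\in C$ and a convex function $\varphi:C\to\mathbb R$ with $\varphi(x)=0$, the implication

$$\forall y\in C,\ F(y,x)\le\varphi(y)\quad\Longrightarrow\quad\forall y\in C,\ F(x,y)+\varphi(y)\ge0,\tag{4}$$

which goes back to [1]. In the terminology of [2], a monotone $F$ is *BO-maximal monotone* if (4) holds for all $x\in C$ and all $\varphi$ of the form $\varphi(y)=\langle x^*,x-y\rangle$ with $x^*\in X^*$.

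**Proposition 2.2.** *If every $F(x,\cdot)$ is convex and every $F(\cdot,y)$ is upper hemicontinuous, then (4) holds for all such $x$ and convex $\varphi$.*

*Proof.* Assume the left side of (4). Fix $y\in C$ and put $y_t=(1-t)x+ty$ for $0<t<1$. Since $F(y_t,x)\le\varphi(y_t)\le t\varphi(y)$,

$$0=F(y_t,y_t)\le(1-t)F(y_t,x)+tF(y_t,y)\le t\,[(1-t)\varphi(y)+F(y_t,y)].$$

Divide by $t$ and take the upper limit as $t\to0^+$. □

We now obtain the main result. Case (a) is [2, Proposition 3.1]. Case (b) is the result of [3], which is the case $G=0$ of [2, Proposition 3.3].

**Theorem 2.3.** *Let $C$ be a nonempty closed convex subset of a reflexive Banach space. Let $F$ be a monotone bifunction on $C$ such that $F(x,\cdot)$ is convex and l.s.c. for all $x\in C$. Suppose that either*

(a) *$F(\cdot,y)$ is upper hemicontinuous for all $y\in C$, or*

(b) *$F$ is BO-maximal monotone.*

*Then $F$ is maximal monotone.*

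*Proof.* By Proposition 2.2, (a) implies (b), so assume (b). Let $(w,w^*)$ satisfy $\langle x^*-w^*,x-w\rangle\ge0$ for all $(x,x^*)\in\operatorname{gr}A^F$. We must show that $(w,w^*)\in\operatorname{gr}A^F$. Replacing $F$ by the bifunction $F(x+w,y+w)-\langle w^*,y-x\rangle$ on $C-w$ preserves the hypotheses and translates the graph by $-(w,w^*)$. So we may assume $(w,w^*)=(0,0)$.

Collect the affine minorants of all the functions $F(y,\cdot)$ in the nonempty set

$$M=\{(y,y^*,r)\in C\times X^*\times\mathbb R:\ \forall u\in C,\ \langle y^*,u\rangle-r\le F(y,u)\}.$$

Condition (2) follows from $F(y_1,y_2)+F(y_2,y_1)\le0$. Let $(x,x^*)$ satisfy (3).

For fixed $y\in C$, the function $F(y,\cdot)$, extended by $+\infty$ outside $C$, is proper, convex and l.s.c. Hence the supremum of $\langle y^*,x\rangle-r$ over all $(y^*,r)$ with $(y,y^*,r)\in M$ is $F(y,x)$ if $x\in C$, and $+\infty$ otherwise. So (3) says that $x\in C$ and

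$$\forall y\in C,\quad F(y,x)+\langle x^*,y\rangle+q(x,x^*)\le0.\tag{5}$$

By (1) and (5), $F(y,x)\le\langle x^*,x-y\rangle$ for all $y\in C$. Thus $x^*\in A^F(x)$ by (b), and our assumption on $(0,0)$ gives $\langle x^*,x\rangle\ge0$. Taking $y=x$ in (5) now yields $q(x,x^*)\le0$. Therefore $(0,0)=(x,x^*)\in\operatorname{gr}A^F$. □

## 3 Sums of monotone bifunctions

Propositions 3.2 and 3.3 of [2] add to $F$ a monotone bifunction $G$ such that $G(x,\cdot)$ is convex, $G(\cdot,y)$ is u.s.c., and

$$\forall y\in C,\quad\limsup_{\|x\|\to+\infty}\frac{G(x,y)}{\|x\|}<+\infty.\tag{6}$$

Condition (6) is void when $C$ is bounded.

If $F$ is as in Theorem 2.3(a) and every $G(x,\cdot)$ is also l.s.c., that theorem applies directly to $F+G$, and (6) is unnecessary. Without this lower semicontinuity, the topology in which $G(\cdot,y)$ is u.s.c. matters to the argument, and [2] does not name it. We take the weak topology, which supplies the compactness needed for the existence theorems of [1]. We make no claim when $G(\cdot,y)$ is only norm u.s.c. and $G(x,\cdot)$ is not l.s.c.

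**Proposition 3.1.** *Let $F$ and $G$ be monotone bifunctions on $C$, both convex in the second variable. Assume that every $F(x,\cdot)$ is l.s.c., that every $G(\cdot,y)$ is weakly u.s.c., and that (6) holds. Assume also that $F$ satisfies (4) for all $x\in C$ and all convex $\varphi$ with $\varphi(x)=0$, as it does when every $F(\cdot,y)$ is upper hemicontinuous. Then $F+G$ is maximal monotone.*

*Proof.* Put $H=F+G$. Translate $F$ as in Theorem 2.3, and replace $G$ by $G(x+w,y+w)$. This preserves the hypotheses. So we may assume that $\langle x^*,x\rangle\ge0$ on $\operatorname{gr}A^H$, and we must show that $0\in A^H(0)$.

Set $\Theta(x,y)=G(x,y)-F(y,x)$. Then $H\le\Theta$, and $\Theta(\cdot,y)$ is weakly u.s.c. For $y\in C$ define

$$S_y=\{(x,x^*)\in C\times X^*:\ \langle x^*,y\rangle+q(x,x^*)\le\Theta(x,y)\}.$$

This set is weakly closed. The function $G(\cdot,y)$ is bounded above on bounded parts of $C$ by weak compactness, and $F(y,\cdot)$ has a continuous affine minorant. Together with (6), this gives $\Theta(x,y)\le c_y(1+\|x\|)$ on $C$ for some constant $c_y$. Hence $S_y$ is bounded, and so weakly compact.

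We show that these sets have the finite intersection property. Let $K$ be the convex hull of finitely many points of $C$, and let $\operatorname{ri}K$ be its relative interior. A finite convex function on $K$ has a subgradient at each point of $\operatorname{ri}K$ [11, Theorem 23.4]. Extending it to $X$, we obtain for each $z\in\operatorname{ri}K$ some $z^*\in X^*$ with

$$\forall u\in K,\quad\langle z^*,u-z\rangle\le H(z,u).\tag{7}$$

Apply Proposition 2.1 to

$$M=\{(z,v^*,r)\in\operatorname{ri}K\times X^*\times\mathbb R:\ \forall u\in K,\ \langle v^*,u\rangle-r\le H(z,u)\},$$

which is nonempty by (7) and satisfies (2) because $H$ is monotone. Let $(x,x^*)$ satisfy (3). Then $x\in K$. Otherwise some continuous affine function is nonpositive on $K$ and positive at $x$, and adding large multiples of it to an affine minorant of $H(z,\cdot)$ contradicts (3).

Put $\eta=\langle x^*,x\rangle+q(x,x^*)\ge0$. For $(z,z^*)$ as in (7), inequality (3) at $(z,z^*,\langle z^*,z\rangle)\in M$ reads

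$$\eta+\langle x^*,z-x\rangle\le\langle z^*,z-x\rangle.\tag{8}$$

Fix $y\in K$ and $p\in\operatorname{ri}K$. For $0<t<\frac12$ let $z_t=(1-t-t^2)x+ty+t^2p$. Then $z_t\in\operatorname{ri}K$ and

$$(1-t-t^2)(z_t-x)=t(y-z_t)+t^2(p-z_t).$$

Multiply (8) at $z=z_t$ by $(1-t-t^2)/t$, and use (7), $H\le\Theta$ and $\eta\le\eta/t$. This gives

$$(1-t-t^2)\big(\eta+\langle x^*,y-x+t(p-x)\rangle\big)\le\Theta(z_t,y)+t\,\Theta(z_t,p).$$

Letting $t\to0^+$, upper semicontinuity yields $\eta+\langle x^*,y-x\rangle\le\Theta(x,y)$. Thus $(x,x^*)\in S_y$ for every $y\in K$, as required.

By compactness, some $(x,x^*)$ belongs to every $S_y$. By (1),

$$\forall y\in C,\quad F(y,x)\le G(x,y)-\langle x^*,y-x\rangle.$$

The right side is convex in $y$ and vanishes at $x$, so (4) gives $x^*\in A^H(x)$. Hence $\langle x^*,x\rangle\ge0$. Since $(x,x^*)\in S_x$ and $\Theta(x,x)=0$, we get $q(x,x^*)\le0$. Therefore $(0,0)=(x,x^*)\in\operatorname{gr}A^H$. □

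In [2, Proposition 3.3], $F$ is assumed only to be BO-maximal monotone, so (4) is available only for $\varphi$ given by elements of $X^*$. This suffices when $G=0$, by Theorem 2.3. The next example shows that it does not suffice in general, whichever of the two topologies is used.

**Example 3.2.** Let $X=\ell^2$, with unit vectors $e_n$, and let

$$C=\{x:\ |x_n|\le2^{-n}\text{ for all }n\ge1\}.$$

This set is convex and compact, so its weak and norm topologies coincide. The function $f(x)=\sum_nx_n$ is affine and continuous on $C$. Put $p=\frac12e_1$ and

$$G(x,y)=f(x)-f(y),\qquad F(x,y)=\begin{cases}f(y)-f(x),&x\ne p,\\ f(y)-f(p)+y_1-\frac12,&x=p.\end{cases}$$

Both bifunctions are affine and continuous in $y$, and $G$ is continuous and monotone. Also $F$ is monotone, since $F(x,y)\le f(y)-f(x)$.

To see that $F$ is BO-maximal monotone, suppose that $F(y,x)\le\langle x^*,x-y\rangle$ for all $y\in C$. Then

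$$f(y)-f(x)\ge\langle x^*,y-x\rangle$$

for $y\neq p$, and by continuity for all $y\in C$. If $x=p$, the choices $y=p\pm2^{-n}e_n$ force $x_n^*=1$ for all $n\ge2$, which is impossible in $\ell^2$. Hence $x\ne p$, and the displayed inequality says that $x^*\in A^F(x)$.

Now $H=F+G$ satisfies $H(x,\cdot)=0$ for $x\neq p$. Consequently $\langle x^*,x-p\rangle\ge0$ for every $(x,x^*)\in\operatorname{gr}A^H$, so adjoining $(p,0)$ to this graph preserves monotonicity. But $0\notin A^H(p)$, because $H(p,0)=-\frac12$. Thus $F+G$ is not maximal monotone.
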